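# On the Width Needed by Arbitrary Feature Maps to Cluster High Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao and Couillet showed how the activation of a random feature map decides whether its Gram matrix responds to the means or to the covariances of a Gaussian mixture. We determine how much can be gained by replacing the whole map. For two classes with nearby covariances, observed through $T$ samples in dimension $p\asymp T$, we define a number $\kappa_n$ that depends only on the data statistics and on the number $n$ of features. If $\kappa_n<1$, then for every data-independent feature map, no isolated eigenvector of the normalized Gram matrix aligns with the labels. If the limiting spectrum has no atom, no eigenvector aligns at all. The constant $1$ is sharp for all $n\le p^{2-c}$, and for $p^{1+c}\le n\le p^{2-c}$ it is attained by one random layer with a quadratic activation.

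## 1. Introduction

A feature map chosen before the data are seen needs no training, and its cost is governed by its output dimension, or *width*. Spectral clustering reads the classes off the eigenvectors of the Gram matrix of the features. The design question is which map to use at a given width.

Liao and Couillet (2018) studied this question for the maps $x\mapsto\sigma(Wx)$ with Gaussian $W$. They found that the expected Gram matrix depends on $\sigma$ through three numbers. The coefficient $d_1$ weights the class means, $d_2$ weights the class covariances, and $d_0$ shifts the spectrum. They singled out the quadratic and Leaky ReLU activations, for which $d_1/d_2$ can be tuned freely. In their expansion, as in that of Couillet and Benaych-Georges (2016), two covariances of equal trace are distinguished only if $\|C_1-C_2\|_F^2$ is of order $p$. Exact kernels can reach the order $\sqrt p$ (Kammoun and Couillet, 2023). One may therefore hope that depth, structured weights or some other architecture would close this gap at moderate width.

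Much is now known about particular maps of finite width. This includes their outliers (Benigni and Péché, 2022), their spectrum at very large width (Wang and Zhu, 2024), the propagation of spikes through layers (Wang, Wu and Fan, 2024), and informative outliers for XOR data (Cranston et al., 2026). Each of these works fixes an architecture. Optimality results for spectral methods in other models choose a scalar preprocessing function (Perry et al., 2018; Mondelli and Montanari, 2019). Lower bounds for all feature maps exist in supervised learning (Kamath, Montasser and Srebro, 2020; Hsu, 2025), but they concern approximation and fall short here by a power of $p$ (Remark 2). Information-theoretic bounds for clustering (Banks et al., 2018) do not involve the width.

We prove a phase transition bound, in the sense of Baik, Ben Arous and Péché (2005), that holds for all feature maps of a given width and has the optimal constant. The proof needs no limiting spectral law and no Gaussian equivalent. It uses only the rank of the kernel and the scale of its spectrum. As a consequence, for equal means and $p^{1/2+c}\le\|C_1-C_2\|_F^2\le p^{1-c}$, the smallest useful width is asymptotically

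$$\frac{16\,p^4}{T\,\|C_1-C_2\|_F^4},$$

and the quadratic activation already achieves it.

*Notations.* We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The vector of ones is $\mathbf 1$, and $P=I_T-\mathbf 1\mathbf 1^\top/T$. We write $Z\prec r$, or $Z=O_\prec(r)$, if every fixed moment of $\|Z\|/r$ is at most $p^{o(1)}$, uniformly in the remaining parameters.

Section 2 sets up the model. Section 3 states the results, Section 4 specializes them to two tasks, and Section 5 lists what remains open. The proofs are in the Supplementary Material.

## 2. Problem Statement and Preliminaries

Let $\mu\in\mathbb R^p$, let $\Delta$ be a symmetric matrix with zero diagonal, and put $\theta=(\mu,(\Delta_{ab})_{a<b})$. Write $\gamma_\theta$ for the density of $\mathcal N(\mu,I_p+\Delta)$. The labels $y_1,\dots,y_T$ are independent uniform signs. Given $\theta$ and $y$, the columns of $X=[x_1,\dots,x_T]$ are independent, with

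$$x_i\sim\gamma_{y_i\theta}=\mathcal N(y_i\mu,\ I_p+y_i\Delta).$$

After division by $\sqrt p$, this is the model of Liao and Couillet with two classes whose covariances have equal trace. A map that knew $\theta$ would need only one feature, so we draw $\theta$ at random.

**Assumption 1 (Growth rate).** For fixed $m\ge0$ and $c\in(0,1/2)$:

1. $p/T\to c_0\in(0,\infty)$.
2. $\theta$ has law $\mathcal N(0,\Lambda)$ conditioned on $\Theta=\{\|\mu\|^2\le m+1,\ \|\Delta\|\le\frac12\}$, where $\Lambda=\mathrm{diag}\big(\frac mpI_p,\ \delta^2I_{\binom p2}\big)$.
3. $p\delta^2\le p^{-c}$.

The conditioning removes an event of exponentially small probability. Thus $\|\mu\|^2\to m$, $\|\Delta\|\prec\sqrt p\,\delta$, and $\|\Delta\|_F^2\sim p^2\delta^2\le p^{1-c}$.

A *feature map of width $n$* is any measurable $\psi:\mathbb R^p\to\mathbb R^n$. It may depend on $p,T,m,\delta$. It may also be random, provided it is independent of $(\theta,X,y)$. We study

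$$K_{ij}=\psi(x_i)^\top\psi(x_j)-d(x_i)\,1_{i=j},\qquad K_c=PKP.$$

The function $d$ is arbitrary, so the spectrum may be shifted or the diagonal deleted. Any rescaling is absorbed in $\psi$. Our only hypothesis on the map fixes the scale at which the spectrum is read.

**Assumption 2 (Normalization).** There are a map $u:\mathbb R^p\to\mathbb R^r$, with $r\le p^{1-c}$ and first coordinate $1$, and a symmetric matrix $B$, both independent of $(\theta,X,y)$, with the following property. Let $U$ have rows $u(x_i)^\top$ and write $K=K^0+UBU^\top$. Then

$$K^0\prec1,\qquad U^\top U/T\prec1,\qquad (U^\top U/T)^{-1}\prec1.$$

These bounds hold uniformly for samples of any size between $T/2$ and $2T$, drawn independently given $\theta$ as $x_i\sim\gamma_{s_i\theta}$ with arbitrary $s_i\in[-1,1]$.

The matrix $B$ is unrestricted. It accounts for large nuisance eigenvalues, such as those created by the norms $\|x_i\|$. Every bounded map satisfies Assumption 2 after rescaling, and the results are strongest at the finest scale for which it holds.

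The analysis has three steps. We first move one sample continuously from one class to the other, which gives a linear equation for the correlation between labels and resolvent. We then use the width, which lets this equation involve at most $n$ directions of $\mu$ and $n$ directions of $\Delta$. Finally, the identity $\operatorname{Im}Q=\operatorname{Im}z\cdot QQ^*$ for the resolvent shows that the equation is a contraction below the threshold.

## 3. Main Results

The relevant signal-to-noise ratio is

$$\kappa_n=T\Big[\min(n,p)\,\frac{m^2}{p^2}+\min\Big(n,\tbinom p2\Big)\,\delta^4\Big].$$

For a matrix with eigenvalues $\lambda_1,\dots,\lambda_T$, let

$$D_\eta(\lambda)=\frac1T\sum_{l=1}^T\frac{\eta^2}{(\lambda_l-\lambda)^2+\eta^2}.$$

This is a smoothed version of the fraction of eigenvalues within $\eta$ of $\lambda$. The *alignment* of a unit vector $v$ is $(v^\top y)^2/T$.

**Theorem 1 (Lower bound for all feature maps).** *Let Assumptions 1 and 2 hold, and let $\kappa_n\le\kappa$ for a constant $\kappa<1$. Fix $\eta,\iota>0$. With probability tending to one, every unit eigenvector $v$ of $K_c$, with eigenvalue $\lambda$, satisfies*

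$$\frac{(v^\top y)^2}{T}\le\frac{\sqrt{D_\eta(\lambda)}}{1-\sqrt\kappa}+\iota .$$

*The same holds for $K$.*

The proof is in Section A. Letting $\eta\to0$ gives two consequences.

- If only $o(T)$ eigenvalues lie within some fixed distance of $\lambda$, the alignment of $v$ tends to zero. This covers all isolated eigenvectors in the sense of Liao and Couillet.
- If the empirical spectral distribution converges to a probability law without atoms, the largest alignment over all eigenvectors tends to zero.

Some term like $D_\eta$ is necessary, since for $K=0$ the vector $y$ is itself an eigenvector. A very large informative outlier is not assumed away: when the matrix is normalized at the scale of that outlier, the outlier is isolated and the first consequence applies.

The maps of Liao and Couillet are covered, also at the fine scale $\sqrt{T/n}$ that is relevant when $d_1=0$.

**Lemma 1 (Random feature maps).** *Let Assumption 1 hold, with $T\le n\le p^2$ and $\kappa_n=O(1)$. Let $\sigma$ be a fixed function of polynomial growth with $\mathbb E\sigma(\xi)=0$ for $\xi\sim\mathcal N(0,1)$. Put $d_1=(\mathbb E\xi\sigma(\xi))^2$ and $d_0=\mathbb E\sigma(\xi)^2-d_1$. For a standard Gaussian $W\in\mathbb R^{n\times p}$, let $G=\frac1n\sigma(WX/\sqrt p)^\top\sigma(WX/\sqrt p)$. Then $K=(G-d_0I)/(d_1+\sqrt{T/n})$ satisfies Assumption 2.*

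Centering $\sigma$ loses nothing, because it leaves $PGP$ unchanged. The next result shows that the threshold in Theorem 1 is exact.

**Theorem 2 (Sharpness).** *Let Assumption 1 hold and $\kappa_n\to\kappa\in(1,\infty)$. Choose the features as follows.*

1. *If $n\le p^{1+c}$, take the first $\min(n,p)$ coordinates of $x/\sqrt T$, with $d=0$.*
2. *If $p^{1+c}\le n\le p^{2-c}$, take $K=\sqrt{n/T}\,(G-I)$. Here $G$ is the Gram matrix of the vectors $\sigma(Wx_i/\|x_i\|)/\sqrt n$, the matrix $W$ is standard Gaussian, and*

$$\sigma(t)=\frac{t^2-1}{\sqrt2}+\varsigma t,\qquad \varsigma^2=\frac{\alpha p}{\sqrt{nT}},\qquad \alpha=\frac{\tan\varphi}{\sqrt{c_0}+\sin\varphi}.$$

*In the second case, $\beta=\lim\sqrt{nT}\,\delta^2$ and $\varphi\in(0,\pi/2)$ is any angle with $\beta\cos\varphi+m\sin\varphi/\sqrt{c_0}>1$. Such an angle exists because $\kappa=\beta^2+m^2/c_0$.*

*In both cases Assumption 2 holds, the largest eigenvalue of $K_c$ is isolated, and the alignment of its eigenvector converges in probability to a positive constant.*

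Lemma 1 and Theorem 2 are proved in Section B with existing random matrix tools. Kernels with a vanishing linear coefficient go back to Tiomoko Ali, Kammoun and Couillet (2018). An additive threshold of the same form appears in the contextual block model of Deshpande et al. (2018).

**Remark 1 (The obstacle is the width).** Suppose $\|\Delta\|_F^2\ge p^{1/2+c}$. By (B.2) below, the leading eigenvector of the centered kernel $(x_i^\top x_j)^2/(\|x_i\|^2\|x_j\|^2)$ has alignment tending to one. This kernel has rank of order $p^2$. Theorem 1 therefore applies to data that can be clustered almost perfectly in polynomial time.

**Remark 2 (The obstacle is not approximation).** Let $m=0$ and take as features $n$ monomials $x_ax_b$ with $a<b$. The readout $\sum\Delta_{ab}x_ax_b$ over these monomials has class means close to $\pm n\delta^2$ and variance close to $n\delta^2$. It separates the classes once $n\gg p^2/\|\Delta\|_F^2$. Spectral clustering needs a width larger by a factor of order $p/\|\Delta\|_F^2$.

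## 4. Application to Two Tasks

### 4.1 Means-dominant data

Let $m^2>c_0$. The threshold $\kappa_n=1$ is reached at

$$n^*\sim\frac{c_0}{m^2}\,p.$$

No nonlinear compression of the data has a lower threshold than keeping $n$ raw coordinates.

### 4.2 Covariance-dominant data

Let $m^2<c_0$, so that the means alone are insufficient, and let $p^{1/2+c}\le p^2\delta^2\le p^{1-c}$. The threshold is

$$n^*\sim\frac{(c_0-m^2)\,p^3}{\|\Delta\|_F^4}.$$

For example, if $\|\Delta\|_F^2=p^{3/4}$, every map needs order $p^{3/2}$ features. A width $n=O(p)$ is never enough in this range. Hence at proportional width, the scale $\|C_1-C_2\|_F^2\asymp p$ of Liao and Couillet cannot be lowered by any power of $p$. Above $n^*$ their quadratic activation succeeds, with a ratio $d_1/d_2$ of order $\sqrt{T/n}$.

## 5. Conclusion

For the mixtures considered here and for $n\le p^{2-c}$, the best threshold available to a feature map of width $n$ is $\kappa_n=1$. Subject to Assumption 2, no choice of depth, weights or nonlinearity improves on the two simple maps of Theorem 2.

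Theorem 1 holds at every width, but we have not proved it sharp for $n\ge p^{2-o(1)}$. We have not treated $\|\Delta\|_F^2\ge p^{1-o(1)}$, nor more than two classes. The theorem bounds the alignment of eigenvectors. It does not rule out nonlinear processing of their entries, and it gives no information inside a macroscopic cluster of eigenvalues that the normalization fails to resolve.

---

# Supplementary Material

## A. Proof of Theorem 1

The proof uses the cavity method and Gaussian integration by parts. Step 4 is a dimension count in the spirit of the supervised lower bounds cited above. Step 5 is modeled on the stability argument for the vector Dyson equation (Ajanki, Erdős and Krüger, 2019), although no such equation is available here.

### A.1 Three lemmas

Put $\epsilon=p\delta^2+p^{-1/2}$, so that $\|\Lambda\|\le C/T$ and $\|\Lambda\|_F\le C\epsilon$. Coordinates of $\theta$ with zero variance are dropped. Constants may depend on $\eta$, but never on $B$. If the map is random, all expectations in this section are conditional on it.

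Conditional expectations preserve bounds of the form $Z\prec1$. All variables below are $\prec p^C$. By truncation, a factor $\prec1$ can therefore be taken out of an expectation at the price of a factor $p^{o(1)}$ and an error smaller than any power of $p$.

Index the samples by $0,\dots,T-1$. Samples $j\ge1$ follow the model and are called *regular*. Sample $0$ is either regular or a *probe* $x_0\sim\gamma_{s\theta}$ with $s\in[-1,1]$. The symbol $\mathbb E_i$ integrates over sample $i$, including its label, with $\theta$ and the other samples fixed. Since $-\theta$ has the law of $\theta$, the pairs $(X,y)$ and $(X,-y)$ have the same law in the model. We call this *sign symmetry*.

Let $S=\nabla_\theta\log\gamma_\theta$ be the score. With $\Sigma=I+\Delta$ and $\tilde x=\Sigma^{-1}(x-\mu)$,

$$S=\big(\tilde x,\ (\tilde x_a\tilde x_b-(\Sigma^{-1})_{ab})_{a<b}\big).$$

For $\theta\in\Theta$ and $x\sim\gamma_\theta$, the score is centered and

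$$\operatorname{Cov}S\preceq(1-\|\Delta\|)^{-2}I,\qquad \|\mathbb E[ZS]\|^2\le4\,\mathbb E|Z|^2,\qquad \Big\|\frac{\operatorname{tr}(M\nabla_\theta^2\gamma_\theta)}{\gamma_\theta}\Big\|_{L^2}\le C\|M\|_F. \tag{A.1}$$

Indeed, the variance of $S$ in the direction $(\dot\mu,\dot\Delta)$ is $\dot\mu^\top\Sigma^{-1}\dot\mu+\frac12\operatorname{tr}(\Sigma^{-1}\dot\Delta)^2$. The second bound follows by duality. For the third, $\partial_{\mu_a}\gamma=-\partial_{x_a}\gamma$ and $\partial_{\Delta_{ab}}\gamma=\partial_{x_a}\partial_{x_b}\gamma$. The ratio is thus a sum of Hermite polynomials of degrees $2,3,4$ whose coefficient tensors have norm at most $C\|M\|_F$.

Write $S_0$ for the score at $(s\theta,x_0)$ and $S_j$ for the score at $(y_j\theta,x_j)$. If $i\ne j$ and $M$ does not depend on the samples involved, Gaussian hypercontractivity gives

$$MS_i\prec\|M\|_F,\qquad S_i^\top MS_j\prec\|M\|_F. \tag{A.2}$$

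In particular $H:=S_0^\top\Lambda S_1\prec\epsilon$.

**Lemma 2 (Moving the probe).** *Let $F$ be a function of $x_0$ and the regular samples, symmetric in the latter, with $|F|\le p^C$. Then*

$$\frac{d}{ds}\mathbb EF=(T-1)\,\mathbb E[y_1HF]+O_\prec(\epsilon)\,(1+\mathbb E|F|).$$

*Proof.* The derivative equals $\mathbb E[F\,\theta^\top S_0]$. Insert a Lipschitz cutoff in $\theta$ that vanishes on $\partial\Theta$ and equals one on $\{\|\mu\|^2\le m+\frac12,\ \|\Delta\|\le\frac14\}$. The cutoff and its gradient produce exponentially small errors. Gaussian integration by parts in $\theta$ gives

$$\mathbb E\Big[F\Big(\sum_{j\ge1}y_jS_0^\top\Lambda S_j+s\,\frac{\operatorname{tr}(\Lambda\nabla^2\gamma)}{\gamma}(s\theta,x_0)\Big)\Big].$$

The last ratio is $\prec\epsilon$ by (A.1) and hypercontractivity. ∎

**Lemma 3 (Variance).** *If $Z$ is a function of $\theta$ and at most $T$ regular samples, then*

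$$\operatorname{Var}Z\le C\,\mathbb E\operatorname{Var}(Z\mid\theta)+\frac CT\,\mathbb E\|\nabla_\theta Z\|^2 .$$

*The same holds with every term conditioned on $(x_1,y_1)$.*

*Proof.* The function $(x-\mu)^\top\Sigma^{-1}(x-\mu)$ is jointly convex in $(\mu,\Sigma)$, and the Hessian of $\log\det\Sigma$ is bounded on $\Theta$. So the law of $\theta$, with or without conditioning on $(x_1,y_1)$, has density $e^{-V}$ on the convex set $\Theta$ with $\nabla^2V\succeq\Lambda^{-1}-CI\succeq(T/C)I$. By the Brascamp–Lieb inequality, its Poincaré constant is at most $C/T$. Apply this to $\mathbb E[Z\mid\theta]$, whose weak gradient is

$$\mathbb E[\nabla_\theta Z\mid\theta]+\operatorname{Cov}\Big(Z,\sum_jy_jS_j\ \Big|\ \theta\Big).$$

The sum runs over the samples that are not conditioned on. By (A.1), the second term has squared norm at most $4T\operatorname{Var}(Z\mid\theta)$. ∎

Fix a deterministic $z=\lambda+\mathrm i\eta$ with $|\lambda|\le p^{o(1)}$, and let $Q=(K-z)^{-1}$. For a set $I$ of at most three indices, let $Q^{(I)}$ be the resolvent with these samples removed, padded with zeros. For distinct $i,j\in I$, put $k_i=(K_{il})_{l\notin I}$ and

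$$a_i=\frac1{K_{ii}-z-k_i^\top Q^{(I)}k_i},\qquad b_{ij}=K_{ij}-k_i^\top Q^{(I)}k_j,\qquad t_i=k_i^\top Q^{(I)}y.$$

Since $a_i=Q^{(I\setminus i)}_{ii}$, we have $|a_i|\le1/\eta$ and $\operatorname{Im}a_i\ge\eta|a_i|^2$.

**Lemma 4 (Cavity bounds).** *Uniformly in $s$,*

$$1/a_i\prec1,\qquad b_{ij}\prec1,\qquad \mathbb E_i|b_{ij}|^2\prec1/T,\qquad \mathbb E_i|t_i|^2\prec1.$$

*Proof.* Let $k$ be the off-diagonal part of row $i$ of $K^0$. Replace sample $i$ by $T$ independent copies, and let $M$ be the block of the enlarged $K^0$ between the copies and the other samples. Then $T\,\mathbb E_ikk^\top$ is a conditional expectation of $M^\top M$. Assumption 2 gives $k\prec1$ and $\mathbb E_ikk^\top\prec1/T$. Likewise $u(x_i)\prec\sqrt T$ and $\mathbb E_iu(x_i)u(x_i)^\top\prec1$.

Now restrict $K$, $K^0$ and $U$ to the indices outside $I$, and let $k_i^0=(K^0_{il})_{l\notin I}$. Put

$$\pi_i=U(U^\top U)^{-1}u(x_i),\qquad \tilde k_i=k_i^0-(K^0-z)\pi_i.$$

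Both vectors are $\prec1$, and their second moment matrices under $\mathbb E_i$ are $\prec1/T$. Since $UBu(x_i)=(K-K^0)\pi_i$, we have $k_i=\tilde k_i+(K-z)\pi_i$. Substitution gives, also for $i=j$,

$$K_{ij}-k_i^\top Q^{(I)}k_j=K^0_{ij}-\tilde k_i^\top(Q^{(I)}\tilde k_j+\pi_j)-\pi_i^\top k_j^0,\qquad t_i=\tilde k_i^\top Q^{(I)}y+\pi_i^\top y.$$

The matrix $B$ has disappeared, and the four bounds follow. ∎

### A.2 The resolvent inequality

**Proposition 1.** *Let $g=y^\top Qy/T$, with all samples regular. Under the hypotheses of Theorem 1,*

$$\eta\,|\mathbb Eg|\le\frac{\sqrt{\mathbb ED_\eta(\lambda)}}{1-\sqrt\kappa}+O_\prec(\epsilon^{1/8}),\qquad \operatorname{Var}g\prec\epsilon^{1/8}.$$

*Proof.* Unprimed cavity quantities refer to $I=\{0,1\}$, with $b=b_{01}$. Primed ones refer to $I=\{0,1,2\}$. Inverting the $2\times2$ Schur complement gives, for $i\in\{0,1\}$,

$$\begin{gathered}Q_{01}=-a_0bQ_{11}=-a_1bQ_{00},\qquad Q_{ii}=a_i+O(\min(1,|b|^2)),\\ (Qy)_i=Q_{i0}(y_0-t_0)+Q_{i1}(y_1-t_1).\end{gathered} \tag{A.3}$$

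**Step 1: a weighted norm.** Let $\Xi$ be either $1$ or $\bar g-\mathbb E\bar g$. Define $\Xi^{(I)}$ by replacing $g$ with $y^\top Q^{(I)}y/T$ and keeping the constant. The increment $\Xi'=\Xi^{(0)}-\Xi^{(01)}$ is bounded and does not depend on sample $0$. It satisfies $|\Xi'|\le|a_1||y_1-t_1|^2/T$, so

$$\mathbb E_1|\Xi'|+\mathbb E_1|\Xi'|^2\prec1/T. \tag{A.4}$$

The same bound holds for every other removal of one regular sample. Define

$$Y=\Xi^{(01)}y_1a_1(y_1-t_1),\qquad A(x)=\mathbb E[Y\mid x_1=x],\qquad \omega(x)=\mathbb E[\operatorname{Im}a_1\mid x_1=x]+\frac1T.$$

By sign symmetry, conditioning also on $y_1$ changes neither $A$ nor $\omega$. Put

$$h=A/\omega,\qquad h_j=h(x_j),\qquad f=\overline{h(x_0)},\qquad N^2=\mathbb E\big[|h_1|^2\omega(x_1)\big].$$

Since $a_1(y_1-t_1)=(Q^{(0)}y)_1$, we have $|h|\le CT^{3/2}$. Lemma 4 and Jensen's inequality give $1/\omega(x_1)\prec1$. Hence $\mathbb E|Y|^2$, $\mathbb E|h_1|^2$ and $N$ are all $\prec1$.

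Let sample $0$ be regular. By (A.3), (A.4) and Lemma 4, the variable $\Xi^{(1)}y_1(Qy)_1-Y$ has $L^2$ norm $\prec T^{-1/2}$. Exchangeability then gives

$$\mathbb E[\Xi g]=\mathbb EA(x_1)+O_\prec(\epsilon),\qquad N^2=\mathbb E[f\,\Xi^{(0)}Q_{00}]+\mathbb E[y_0F]+O_\prec(\epsilon), \tag{A.5}$$

where $F=f\,\Xi^{(0)}\sum_{j\ge1}Q_{0j}y_j$. Conditioning on $y_0=\pm1$ turns sample $0$ into a probe with $s=\pm1$. Therefore

$$\mathbb E[y_0F]=\frac12\int_{-1}^1\frac d{ds}\mathbb EF\,ds. \tag{A.6}$$

From here through Step 5, sample $0$ is a probe. Uniformly in $s$,

$$\mathbb E|f|^2\prec1,\qquad \mathbb E\big[|f|^2\operatorname{Im}Q_{00}\big]\le N^2+O_\prec(\epsilon). \tag{A.7}$$

Both bounds hold at $s=1$, by sign symmetry and (A.3). To extend the first, apply Lemma 2 to $|f|^2$. The main term vanishes because $S_1$ is centered, and Gronwall's lemma applies. To extend the second, apply Lemma 2 to $|f|^2\operatorname{Im}Q_{00}$. The contribution of $\operatorname{Im}a_0$ to the main term vanishes for the same reason, and the rest is $\prec T\epsilon\,\mathbb E|fb|^2\prec\epsilon$.

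**Step 2: the linear equation.** By (A.3),

$$\sum_{j\ge1}Q_{0j}y_j=-a_0t_0-a_0b\,a_1(y_1-t_1)+O\big(|b|^2(1+|t_0|+|t_1|)\big).$$

Insert this and $\Xi^{(0)}=\Xi^{(01)}+\Xi'$ in Lemma 2. All contributions but one are negligible.

- The remainder contributes $\prec T\epsilon\,\mathbb E[|b|^2(1+|f|^2+|t_0|^2+|t_1|^2)]\prec\epsilon$. In each term we first integrate $|b|^2$ over the sample on which the other factor does not depend.
- The term $a_0t_0\Xi^{(01)}$ contributes zero, because it does not depend on sample $1$.
- The term $a_0t_0\Xi'$ contributes $\prec T\epsilon\,\mathbb E[|ft_0|\,\mathbb E_1|\Xi'|]\prec\epsilon$.
- The term $a_0ba_1(y_1-t_1)\Xi'$ contributes $\prec\epsilon$. Here we use $\mathbb E_0|fb|\prec(\mathbb E_0|f|^2/T)^{1/2}$ and $\mathbb E_1|(y_1-t_1)\Xi'|\prec T^{-1/2}$.

For a matrix $M$ depending only on $(\theta,y_1)$, define

$$w_M=(T-1)\,\mathbb E_0\big[f\,a_0\,b\;S_0^\top MS_1\big].$$

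We have shown that

$$\frac d{ds}\mathbb EF=-\mathbb E[w_\Lambda Y]+O_\prec(\epsilon). \tag{A.8}$$

**Step 3: concentration of $w_M$.** Suppose $\|M\|\le\|\Lambda\|$ and $\|M\|_F\le\|\Lambda\|_F$. We claim that

$$\mathbb E\operatorname{Var}(w_M\mid\theta,x_1,y_1)\prec\epsilon^2,\qquad \mathbb E\operatorname{Var}(w_\Lambda\mid x_1,y_1)\prec\epsilon^2. \tag{A.9}$$

For the first bound we use the Efron–Stein inequality. Removing sample $2$ changes $a_0b$ by

$$a_0b-a_0'b_{01}'=-a_0b_{02}'a_2'b_{21}'+(a_0-a_0')b_{01}',\qquad |a_0-a_0'|\le C|b_{02}'|^2.$$

The first summand contributes $-(T-1)b_{21}'\,\zeta^\top MS_1$ to $w_M$, where $\zeta=\mathbb E_0[fa_0b_{02}'a_2'S_0]$. This vector does not depend on sample $1$, and $\mathbb E\|\zeta\|^2\le C\,\mathbb E|fb_{02}'|^2\prec1/T$ by (A.1). By (A.2), the contribution has second moment $\prec\mathbb E[|b_{21}'|^2\|\zeta\|^2]\prec T^{-2}$.

By Cauchy–Schwarz, the contribution of the second summand has second moment

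$$\prec T^2\epsilon^2\,\mathbb E\big[\mathbb E_0|b_{02}'|^2\cdot\mathbb E_0|fb_{02}'b_{01}'|^2\big]\prec\epsilon^2/T.$$

Summing over the $T-2$ samples proves the first bound.

For the second, write $w_\Lambda=(T-1)\int fa_0b\,(\Lambda S_1)^\top(\nabla\gamma)_{s\theta}(x_0)\,dx_0$. The factor $fa_0b$ does not depend on $\theta$. The formula for $S$ shows that $\Lambda S_1$ and its derivative in any unit direction of $\theta$ have norm at most $C\epsilon(1+\|x_1\|^2/p)$. By (A.1),

$$\|\nabla_\theta w_\Lambda\|^2\prec T^2\epsilon^2\,\mathbb E_0|fb|^2 .$$

The right side has mean $\prec T\epsilon^2$, and Lemma 3 completes the proof of (A.9).

**Step 4: using the width.** Let $\chi=h_1\,\mathbb E[\operatorname{Im}a_1\mid\theta,x_1,y_1]$. Then $\mathbb E[Y-\chi\mid x_1,y_1]=h_1/T$. Since $\mathbb E|w_\Lambda|^2\prec T\epsilon^2$, the second bound in (A.9) gives

$$\mathbb E[w_\Lambda Y]=\mathbb E[w_\Lambda\chi]+O_\prec(\epsilon).$$

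As a function of $x_1$, the quantity $b$ is a complex linear combination of the $n$ features $\psi_l(x_1)$. The integral of $b\chi S_1$ over $x_1$ therefore lies in the span of the $n$ vectors

$$\mathbb E[\psi_l(x_1)\,\chi\,S_1\mid\theta,y_1],\qquad l=1,\dots,n.$$

If some features are not square integrable, use instead a basis of their square integrable combinations, among which is $b$.

This span depends only on $(\theta,y_1)$. Its images in the $\mu$-block and in the $\Delta$-block each have dimension at most $n$. Let $\Pi_1=\Pi(\theta,y_1)$ be the direct sum of the orthogonal projections onto these two images. It fixes the span, commutes with $\Lambda$, and satisfies

$$\|\Lambda\Pi_1\|_F^2\le\kappa_n/T.$$

Since $fa_0S_0$ does not depend on $x_1$, we have $\mathbb E[w_\Lambda\chi]=\mathbb E[w_{\Lambda\Pi_1}\chi]$ exactly. By the first bound in (A.9), $\chi$ may now be replaced by $h_1\operatorname{Im}a_1$. Put $\Pi_j=\Pi(\theta,y_j)$ and $J_j=S_0^\top\Lambda\Pi_jS_j$, so that $J_j\prec T^{-1/2}$. We obtain

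$$\mathbb E[w_\Lambda Y]=(T-1)\,\mathbb E[f\,a_0b\,J_1h_1\operatorname{Im}a_1]+O_\prec(\epsilon). \tag{A.10}$$

**Step 5: contraction.** Let $R=Q^{(0)}$ and $q=(Q_{0l})_{l\ge1}$, and let $e_j$ be the coordinate vectors. Define

$$V_j=J_jh_j\bar Re_j,\qquad V=\sum_{j\ge1}(1-\mathbb E_j)V_j .$$

We show that the main term of (A.10) is close to $-\eta\,\mathbb E[fq^\top V]$, and then bound $V$.

The vector $q^{(1)}=(Q^{(1)}_{0l})_{l\ge1}$ does not depend on sample $1$. Hence

$$\mathbb E[fq^\top V]=(T-1)\,\mathbb E\big[f\,(q-q^{(1)})^\top(V_1-\mathbb E_1V_1)\big].$$

The identity $Q_{il}=Q^{(j)}_{il}+Q_{ij}Q_{jl}/Q_{jj}$ and (A.3) give

$$q-q^{(1)}=-a_0b\,(Q_{1l})_{l\ge1}=-a_0b\,(Re_1-a_1b\,q).$$

Also $\|Re_1\|^2=\operatorname{Im}a_1/\eta$. Thus $(q-q^{(1)})^\top V_1=-a_0bJ_1h_1(\operatorname{Im}a_1/\eta+O(|b|))$. The error contributes $\prec\sqrt T\,\mathbb E[(|f|^2+|h_1|^2)|b|^2]\prec T^{-1/2}$.

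Next, $\mathbb E_1V_1=M\Lambda S_0$, where $M=\mathbb E_1[h_1\bar Re_1(\Pi_1S_1)^\top]$ does not depend on $x_0$. Applying (A.1) to each row gives $\|M\|_F^2\le C\,\mathbb E_1|h_1|^2$. So $\mathbb E_1V_1\prec(\mathbb E_1|h_1|^2)^{1/2}/T$. Since $\|q-q^{(1)}\|\le C|b|$, this term also contributes $\prec T^{-1/2}$. With (A.8) and (A.10), we get

$$\frac d{ds}\mathbb EF=\eta\,\mathbb E[fq^\top V]+O_\prec(\epsilon). \tag{A.11}$$

We claim that

$$\eta\,\mathbb E\|V\|^2\le\kappa N^2+O_\prec(\sqrt\epsilon). \tag{A.12}$$

*Diagonal terms.* Given $(\theta,y_1)$, the variable $\Gamma=\|\Lambda\Pi_1S_1\|^2$ is a polynomial of degree four in $x_1$, with mean at most $(1-\|\Delta\|)^{-2}\kappa_n/T$. Because $\Pi_1$ commutes with $\Lambda$, the Jacobian of $x_1\mapsto\Lambda\Pi_1S_1$ has norm at most $C(1/p+\delta^2\|\tilde x_1\|)\prec\epsilon/\sqrt T$. The Gaussian Poincaré inequality and hypercontractivity show that $\Gamma$ is within $O_\prec(\epsilon/T)$ of its conditional mean. Since $\|\Delta\|\prec\sqrt\epsilon$,

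$$T\,\mathbb E_0|J_1|^2\le(1-\|\Delta\|)^{-2}\,T\Gamma\le\kappa+O_\prec(\sqrt\epsilon).$$

Consequently

$$\eta\sum_j\mathbb E\|(1-\mathbb E_j)V_j\|^2\le T\,\mathbb E\big[|J_1h_1|^2\operatorname{Im}a_1\big]\le\kappa N^2+O_\prec(\sqrt\epsilon).$$

*Cross terms.* Let $V_1'$ be $V_1$ minus its value with sample $2$ removed, and define $V_2'$ symmetrically. A variable that does not depend on sample $j$ is orthogonal to the range of $1-\mathbb E_j$. So the $(1,2)$ cross term equals

$$\mathbb E\big\langle(1-\mathbb E_1)V_1',\ (1-\mathbb E_2)V_2'\big\rangle,\qquad V_1'=-J_1h_1\,\overline{a_1'b_{12}'Re_2}.$$

Expand this into four terms, representing $\mathbb E_1$ and $\mathbb E_2$ by independent copies of the samples. In each term, $x_0$ appears only through $\bar J_iJ_j$ for two distinct samples $i,j$. By (A.2),

$$\mathbb E_0[\bar J_iJ_j]=S_i^\top\Pi_i\Lambda\operatorname{Cov}(S_0)\Lambda\Pi_jS_j\prec\|\Lambda\|\,\|\Lambda\Pi_j\|_F\le CT^{-3/2}.$$

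By Cauchy–Schwarz, the product of the other factors has mean absolute value at most $C\,\mathbb E|h_1b_{12}'|^2\prec1/T$. The cross terms therefore sum to $O_\prec(T^{-1/2})$, which proves (A.12).

Finally, $\eta\|q\|^2\le\operatorname{Im}Q_{00}$. Cauchy–Schwarz in (A.11), together with (A.7) and (A.12), yields

$$\Big|\frac d{ds}\mathbb EF\Big|\le\sqrt\kappa\,N^2+O_\prec(\epsilon^{1/4}). \tag{A.13}$$

**Step 6: closing the inequality.** By sign symmetry, $\mathbb E[f\Xi^{(0)}Q_{00}]$ in (A.5) may be computed with a probe at $s=1$. It equals $\mathbb E[\Xi^{(0)}Z]$, where $Z=\mathbb E_0[fQ_{00}]$.

Removing sample $1$ changes $Z$ by at most $C(\mathbb E_0|b|^2\,\mathbb E_0|fb|^2)^{1/2}$, which has second moment $\prec T^{-2}$. Also $\|\nabla_\theta Z\|^2\le C\,\mathbb E_0|f|^2$ by (A.1). Efron–Stein and Lemma 3 give $\operatorname{Var}Z\prec1/T$. Using (A.4), (A.7) and $|Q_{00}|^2\le\operatorname{Im}Q_{00}/\eta$, we find

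$$|\mathbb E[f\Xi^{(0)}Q_{00}]|\le|\mathbb E\Xi|\,N/\sqrt\eta+O_\prec(\sqrt\epsilon).$$

Now (A.5), (A.6) and (A.13) give

$$(1-\sqrt\kappa)N^2\le|\mathbb E\Xi|\,N/\sqrt\eta+O_\prec(\epsilon^{1/4}).$$

Moreover $|\mathbb EA|\le N\sqrt{\mathbb E\omega}$, and $\mathbb E\omega=\mathbb ED_\eta(\lambda)/\eta+O_\prec(1/T)$ by (A.3). Therefore

$$|\mathbb E[\Xi g]|\le\frac{|\mathbb E\Xi|\sqrt{\mathbb ED_\eta(\lambda)}}{\eta\,(1-\sqrt\kappa)}+O_\prec(\epsilon^{1/8}).$$

The two choices of $\Xi$ give the two claims. ∎

### A.3 From the resolvent to the eigenvectors

Removing a sample changes $\operatorname{tr}Q$ by at most $1/\eta$. Efron–Stein and Lemma 3 thus give $\operatorname{Var}D_\eta(\lambda)\le C/T$.

Choose a deterministic $L=p^{o(1)}$ with $\|K^0\|/L\to0$ in probability. Apply Proposition 1 and Chebyshev's inequality on a grid of mesh $1/\log p$ in $[-L,L]$. The grid has $p^{o(1)}$ points, and both $g$ and $D_\eta$ are Lipschitz in $\lambda$. So, uniformly in $|\lambda|\le L$,

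$$\eta\,|g(\lambda+\mathrm i\eta)|\le\frac{\sqrt{D_\eta(\lambda)}}{1-\sqrt\kappa}+o_{\mathbb P}(1).$$

If $Kv=\lambda v$, the spectral theorem gives $(v^\top y)^2/T\le\eta\operatorname{Im}g(\lambda+\mathrm i\eta)$. This settles the eigenvalues in $[-L,L]$.

For $|\lambda|>L$, let $\Pi_U$ be the projection onto the range of $U$. Then $\lambda(I-\Pi_U)v=(I-\Pi_U)K^0v$, so

$$|v^\top y|/\sqrt T\le\|\Pi_Uy\|/\sqrt T+\|K^0\|/L.$$

Each coordinate of $U^\top y/T$ is centered by sign symmetry and has variance $\prec1/T$ by Lemma 3. Since $r\le p^{1-c}$ and $(U^\top U/T)^{-1}\prec1$, the right side tends to zero in probability. This proves the theorem for $K$.

For $K_c$, apply Proposition 1 to $K+\tau\mathbf 1\mathbf 1^\top$ with $\tau>0$. This changes $B$ and adds one feature, which raises $\kappa_n$ by $O(1/T)$. All estimates are therefore uniform in $\tau$. As $\tau\to\infty$ at fixed $p$, the resolvent converges boundedly to $P(K_c-z)^{-1}P$, so the mean and variance bounds pass to this matrix.

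Its trace differs from that of $(K_c-z)^{-1}$ by $O(1)$, and $\|y-Py\|=O_{\mathbb P}(1)$. The argument for $|\lambda|\le L$ thus applies. So does the argument for $|\lambda|>L$, because then $Pv=v$, and $(I-\Pi_U)P=I-\Pi_U$. ∎

## B. Proofs of Lemma 1 and Theorem 2

### B.1 The quadratic kernel

We use the following form of the matrix moment inequalities of Chen, Gittens and Tropp (2012, Theorem A.1). Let $Y_i$ be independent positive semidefinite matrices whose number and dimension are polynomial in $p$. If $Y_i\prec r_1$ and $\sum\mathbb EY_i\prec r_2$, then

$$\sum(Y_i-\mathbb EY_i)\prec\sqrt{r_1r_2}+r_1. \tag{B.1}$$

**Lemma 5.** *Let $\xi_i$ be at most $2T$ independent vectors of polynomial dimension. Suppose $\mathbb E\xi_i\xi_i^\top\prec1/T$, and $\xi_i^\top\xi_j\prec T^{-1/2}$ for $i\ne j$. Then $(\xi_i^\top\xi_j1_{i\ne j})_{i,j}\prec1$.*

*Proof.* The matrix is four times the average of its blocks $I\times I^c$ over uniformly random subsets $I$. It suffices to bound one block. Given $(\xi_j)_{j\notin I}$, its rows are independent and $\prec1$. The sum of their second moment matrices is $(\xi_j^\top M\xi_l)_{j,l\notin I}$, where $M=\sum_{i\in I}\mathbb E\xi_i\xi_i^\top\prec1$.

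This matrix has the same norm as $\sum_{j\notin I}M^{1/2}\xi_j\xi_j^\top M^{1/2}$. The latter sum has mean $\prec1$, and its terms have norm $\sum_{i\in I}\mathbb E_i(\xi_i^\top\xi_j)^2\prec1$. Two applications of (B.1) finish the proof. ∎

Take samples $x_i\sim\gamma_{s_i\theta}$ as in Assumption 2, and write $s=(s_i)$. Let $\rho_{ij}=x_i^\top x_j/(\|x_i\|\|x_j\|)$. Standard Gaussian estimates give $\rho\prec1$, $\rho_{ij}\prec p^{-1/2}$ for $i\ne j$, and $p/\|x_i\|^2=1+O_\prec(p^{-1/2})$. We claim that the entrywise square of $\rho$ satisfies

$$\rho^{\circ2}=I+\frac1p\mathbf 1\mathbf 1^\top+\delta^2ss^\top+O_\prec(p^{-1/2}). \tag{B.2}$$

Condition on $\theta$, and write $x_ix_i^\top=\Gamma_i+E_i$ with $\Gamma_i=\mathbb E x_ix_i^\top$. For $i\ne j$,

$$(x_i^\top x_j)^2=\operatorname{tr}\Gamma_i\Gamma_j+(\operatorname{tr}E_i\Gamma_j+\operatorname{tr}\Gamma_iE_j)+\operatorname{tr}E_iE_j.$$

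The first term is $p+s_is_jp^2\delta^2+O_\prec(1)$. The bracket is $\prec\sqrt p$, so it forms a matrix of norm $\prec p^{3/2}$. For the last term, $\operatorname{Var}\operatorname{tr}(ME_i)\le C\|M\|_F^2$ and $\operatorname{tr}E_iE_j\prec p$. Lemma 5, applied to $p^{-3/4}E_i$, bounds the resulting matrix by $O_\prec(p^{3/2})$ as well. Dividing by $\|x_i\|^2\|x_j\|^2$ gives (B.2).

### B.2 Proof of Lemma 1

Let $\Phi=\mathbb E_WG$, $r_i=\|x_i\|/\sqrt p$ and $\phi_i=r_i^2-1\prec p^{-1/2}$. Let $\sigma_l(r)$ be the normalized Hermite coefficients of $t\mapsto\sigma(rt)$. These coefficients and $\mathbb E\sigma(r\xi)^2$ are smooth near $r=1$, and $\sigma_0(1)=0$. Mehler's formula reads

$$\Phi_{ij}=\sum_{l\ge0}\sigma_l(r_i)\sigma_l(r_j)\rho_{ij}^l.$$

Off the diagonal, the terms with $l\ge3$ sum to $O_\prec(p^{-3/2})$. Expanding around $r_i=1$ and using (B.2), we get

$$\Phi=d_0I+d_1\rho+\tfrac14\sigma_0'(1)^2\phi\phi^\top+\sigma_2(1)^2\Big(\frac1p\mathbf 1\mathbf 1^\top+\delta^2ss^\top\Big)+O_\prec(p^{-1/2}).$$

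This is the expansion of Liao and Couillet, with the error bound needed here. By (B.1), $G-\Phi\prec\sqrt{T/n}$. The hypotheses give $T\delta^2+p^{-1/2}\le C\sqrt{T/n}$. So $K^0\prec1$ with $u(x)=(1,(\|x\|^2-p)/\sqrt p)$.

Given $\theta$, the second coordinates of the $u(x_i)$ are independent and have bounded moments. Their characteristic functions are bounded by $(1+t^2/p)^{-p/4}$, so their densities are uniformly bounded. Their empirical variance is therefore below $t$ with probability at most $(Ct)^{T/C}$. The two bounds on $U^\top U/T$ follow. ∎

### B.3 Proof of Theorem 2

**Case 1.** Assumption 2 holds with $u=1$ and $B=0$. Here $Tn\delta^4\to0$, so $n'=\min(n,p)$ satisfies $n'/p\to\kappa c_0/m^2$. Since $\|\Delta\|\to0$, the retained data equal $\mu'y^\top$ plus a standard Gaussian matrix, up to $o_{\mathbb P}(\sqrt T)$ in norm. Centering restricts this model to $\mathbf 1^\perp$.

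In such a model, the top singular value is isolated and the alignment has a positive limit whenever $\lim T\|\mu'\|^4/n'>1$ (Benaych-Georges and Nadakuditi, 2012). This limit equals $\kappa$.

**Case 2.** Now $\Phi=\mathbb E_WG=\rho^{\circ2}+\varsigma^2\rho$. By (B.1) and (B.2), Assumption 2 holds with $u=1$ and $B=\sqrt{n/T}/p$.

From here on we restrict all matrices to $\mathbf 1^\perp$ and omit $P$. By (B.2), $\Phi=I+o_{\mathbb P}(1)$. For fixed $t\in\mathbb R$, using $n\le p^{2-c}$,

$$K+\frac tTyy^\top=A_t+Z+o_{\mathbb P}(1),\qquad A_t=\frac{\alpha X^\top X+(\beta+t)yy^\top}{T},\qquad Z=\sum_{k=1}^n\frac{\xi_k\xi_k^\top-\Phi}{\sqrt{nT}}.$$

Here $\xi_k$ is the projected $k$th row of the feature matrix. These rows are independent given the data.

We use the following consequence of the spectrum universality theorem of Brailovskaya and van Handel (2022, unbounded case), combined with Corollary 2.3 and Lehner's formula (1.6) in Bandeira et al. (2024). Let $Z$ be a sum of independent centered symmetric matrices $Z_k$ of dimension of order $T$, and let $\mathcal S(M)=\mathbb E[ZMZ]$. Suppose that $\|\mathcal S(I)\|\asymp1$, and that $\mathbb E\max_k\|Z_k\|^2$ and $\sup_{\|M\|_F=1}\operatorname{Var}\operatorname{tr}(MZ)$ are bounded by a negative power of $T$. Then, for deterministic symmetric $A$,

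$$\lambda_{\max}(A+Z)=\inf_{M>0}\lambda_{\max}\big(A+M^{-1}+\mathcal S(M)\big)+o_{\mathbb P}(1). \tag{B.3}$$

We check these conditions given the data. First, $\mathbb E\max_k\|Z_k\|^2\prec T/n$. Second, the Jacobian of $\xi_1$ with respect to the first row of $W$ is $\prec1$. The Gaussian Poincaré inequality then gives $\operatorname{Var}(\xi_1^\top M\xi_1)\prec\|M\|_F^2$, uniformly in $M$. So $\operatorname{Var}\operatorname{tr}(MZ)\prec\|M\|_F^2/T$.

Third, $\mathbb E(v^\top\xi_1)^4=O(1)$ for unit $v$, by hypercontractivity. With Cauchy–Schwarz and $\|M\|_F\le\sqrt T\|M\|$, this gives, uniformly in $M$,

$$\mathcal S(M)=\frac1T\Big(\mathbb E\big[(\xi_1^\top M\xi_1)\,\xi_1\xi_1^\top\big]-\Phi M\Phi\Big)=\frac{\operatorname{tr}M}T\,I+o_{\mathbb P}(\|M\|).$$

Both $\mathcal S$ and the trace are monotone. Replacing $M^{-1}$ by $M^{-1}+\iota I$ shows that the restriction $\|M\|\le1/\iota$ changes the infimum in (B.3) by at most $\iota$, for either of them. We may therefore replace $\mathcal S(M)$ by $(\operatorname{tr}M/T)I$. Since $A_t+M^{-1}\preceq x I$ forces $M\succeq(x-A_t)^{-1}$,

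$$\lambda_{\max}(A_t+Z)=\inf_{x>\lambda_{\max}(A_t)}\Big\{x+\frac1T\operatorname{tr}(x-A_t)^{-1}\Big\}+o_{\mathbb P}(1). \tag{B.4}$$

Now separate the row of $X$ in the direction of $\mu$, or in any fixed direction if $m=0$. Up to $o_{\mathbb P}(1)$, the matrix $A_t$ is $\alpha$ times a white Wishart matrix plus an independent perturbation of rank at most two. The eigenvalues of the perturbation tend to those of

$$M_t=\begin{pmatrix}\alpha m+\beta+t&\alpha\sqrt m\\ \alpha\sqrt m&\alpha\end{pmatrix}.$$

Call the larger one $\vartheta_t$. To the right of the bulk, the limit of $x\mapsto\frac1T\operatorname{tr}(x-A_t)^{-1}$ has the Marchenko–Pastur inverse

$$\Omega(\zeta)=\frac1\zeta+\frac{c_0\alpha}{1-\alpha\zeta},\qquad 0<\zeta\le\zeta_+=\frac1{\alpha(1+\sqrt{c_0})}.$$

The Wishart matrix is orthogonally invariant, so Theorem 2.1 of Benaych-Georges and Nadakuditi (2011) gives $\lambda_{\max}(A_t)\to\Omega(\min(\zeta_+,1/\vartheta_t))$.

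The function $\Psi(\zeta)=\zeta+\Omega(\zeta)$ is strictly convex on $(0,1/\alpha)$. Our choice of $\alpha$ gives

$$\frac{\alpha\cos\varphi}{1-\alpha\cos\varphi}=\frac{\sin\varphi}{\sqrt{c_0}}.$$

Hence $\Psi'(\cos\varphi)=0$. Since $\Psi'(\zeta_+)=1$, we have $\cos\varphi<\zeta_+$. By (B.4),

$$\lambda_{\max}\Big(K+\frac tTyy^\top\Big)\longrightarrow\ell(t):=\Psi\big(\min(\cos\varphi,\,1/\vartheta_t)\big)$$

in probability.

By the choice of $\varphi$,

$$\det(I-\cos\varphi\,M_0)=(1-\alpha\cos\varphi)\Big(1-\beta\cos\varphi-\frac{m\sin\varphi}{\sqrt{c_0}}\Big)<0.$$

So $\vartheta_0$ is simple and $\vartheta_0>1/\cos\varphi>\alpha$. Its eigenvector therefore has a nonzero first coordinate, and $\vartheta_t$ has positive derivative at $0$. As $\Psi'<0$ to the left of $\cos\varphi$, it follows that $\ell'(0)>0$.

We finish with the convexity argument used by Bandeira et al. (2024, Theorem 2.9). If $v$ is the leading eigenvector of $K_c$, then for every $t$,

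$$\lambda_{\max}\Big(K+\frac tTyy^\top\Big)\ge\lambda_{\max}(K)+t\,\frac{(v^\top y)^2}T.$$

Let $p\to\infty$ and then $t\to0$ from both sides. This gives $(v^\top y)^2/T\to\ell'(0)>0$ in probability.

Finally, $\vartheta_t\to\alpha$ as $t\to-\infty$, so $\ell(t)=\Psi(\cos\varphi)$ for sufficiently negative $t$. By interlacing, the second eigenvalue of $K_c$ is at most $\Psi(\cos\varphi)+o_{\mathbb P}(1)$. Since $\Psi(\cos\varphi)<\ell(0)$, the largest eigenvalue is isolated. ∎
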